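\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}

\begin{document}

\title{\bf Optimal feedback control near equilibrium\\ for a nonlinear system describing a solid\\ floating in an unbounded viscous fluid}
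\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an infinite horizon optimal control problem for a solid moving vertically on a shallow viscous fluid which extends over the whole line. The control is a force acting on the solid, and the cost penalizes this force and the velocity of the solid. Tucsnak and Xu treated the linearized equations. We treat the nonlinear Saint-Venant equations, with a viscous flux proportional to the derivative of the discharge. The linearization is not exponentially stabilizable, so the usual local theory of nonlinear regulators is not available. We show that an optimal control exists when the initial data are small in $H^1$. When they are also small in $L^1$, it is unique among all square integrable inputs, it is given by a real analytic stationary feedback, and the energy of the optimal trajectory is $O(t^{-1/2})$. For the latter data, the Riccati feedback of the linearized problem also drives the nonlinear system to rest, and its excess cost is at most of order four in the size of the data.
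\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the optimal control of a rigid body which floats on a viscous fluid of infinite horizontal extent and which can only move up and down. Such a body is an elementary model of a wave energy converter. Shallow water models for floating structures have been developed by Lannes \cite{La}, and they have been examined from the viewpoint of control by Su and Tucsnak \cite{ST}. Viscosity was brought in by Maity, San Mart\'in, Takahashi and Tucsnak \cite{MSTT}, who proved the well-posedness of an uncontrolled nonlinear problem in a bounded container. On the whole line, the input-output stability of the linearized equations was studied by Vergara-Hermosilla, Matignon and Tucsnak \cite{VMT}.

Our starting point is the work of Tucsnak and Xu \cite{TX}. Their main theorem states that, for the linearized equations on the whole line and for $H^1$ initial data, the cost \eqref{cost} below has exactly one minimizer, which is given by a Riccati feedback. Our aim is to remove the linear approximation, for data close to the equilibrium.

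Let us describe the model. The solid has mass $m>0$, vertical walls and a flat bottom lying above $\cI=(-a,a)$. We put $\cE=\R\setminus[-a,a]$. Gravity and the density of the fluid are equal to one. At rest, the depth $\bar d$ of the fluid equals $1$ on $\cE$ and a constant $\bar H>0$ on $\cI$. In motion, the depth is $d=\bar d+h$, the discharge is $q$, the displacement of the solid is $H$, and the pressure under the solid differs by $p$ from its value at rest. The viscosity is described by a real analytic function $\nu:(0,\infty)\to(0,\infty)$, and we write $\mu=\nu(1)$. The choices $\nu(d)=\mu/d$ and $\nu(d)=\mu$ are both allowed. If $u$ is the control force and
\[
\Theta=h+\frac{q^2}{2d^2}-\nu(d)\frac{\partial q}{\partial x},
\]
the equations are
\begin{align}
&\frac{\partial h}{\partial t}+\frac{\partial q}{\partial x}=0 &&(t>0,\ x\in\R),\label{s1}\\
&\frac{\partial}{\partial t}\Big(\frac qd\Big)+\frac{\partial}{\partial x}(\Theta+p)=0 &&(t>0,\ x\in\cE\cup\cI),\label{s2}\\
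&h=H(t)\ \text{ on }\cI,\qquad p=0\ \text{ on }\cE &&(t>0),\label{s3}\\
&q\ \text{ and }\ \Theta+p\ \text{ are continuous at }x=\pm a &&(t>0),\label{s4}\\
&m\ddot H(t)=\int_{\cI}p(t,x)\dd x+u(t) &&(t>0),\label{s5}\\
&(h,q)|_{t=0}=z_0=(h_0,q_0).\label{s6}
\end{align}
For the derivation of such equations from Hamilton's principle we refer to \cite{MSTT} and, in the inviscid case, to Irigoien Kortabitarte and Weiss \cite{IW}. When $m=\bar H=1$, the linearization of \eqref{s1}--\eqref{s6} at $h=q=0$ is the system of \cite{TX}, whatever the function $\nu$.

The state is $z=(h,q)$. It determines $H=h|_\cI$ and $\dot H=-\partial_xq|_\cI$. We use the spaces
\begin{gather*}
S_0=\{h\in L^2(\R)\mid h\text{ is constant on }\cI\},\qquad S_1=\{h\in S_0\mid h|_\cE\in H^1(\cE)\},\\
Q_0=\{q\in L^2(\R)\mid q\text{ is affine on }\cI\},\qquad Q_1=Q_0\cap H^1(\R),\qquad Q_2=\{q\in Q_1\mid q|_\cE\in H^2(\cE)\},\\
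X=S_0\times Q_0,\qquad \cX=S_1\times Q_0,\qquad \cW=S_1\times Q_1,\qquad \cZ=S_1\times Q_2 .
\end{gather*}
Thus $X$ is the energy space and $\cW$ is the space of initial data of \cite{TX}. Throughout the paper $r=5/4$ and
\[
\E(s,t)=W^{1,r}((s,t);\cX)\cap L^r((s,t);\cZ).
\]
A \emph{solution} on $[0,T]$ is a function $z\in\E(0,T)$, with $\inf d>0$, which satisfies \eqref{s1}--\eqref{s6} for some $p\in L^r((0,T);H^1(\cI))$. It is \emph{global} if this holds for every $T$. We begin with a well-posedness statement.

\begin{theorem}\label{th1}
There exists $\varepsilon>0$ such that, for all $z_0\in\cW$ and $u\in L^2(0,\infty)$ with $\|z_0\|_\cW+\|u\|_{L^2}\le\varepsilon$, system \eqref{s1}--\eqref{s6} has a unique global solution, and $\dot H\in L^2(0,\infty)$. If in addition $\|z_0\|_{L^1(\R)}\le\varepsilon$, then $z(t)\to0$ in $\cX$ as $t\to\infty$.
\end{theorem}

The cost is the same as in \cite{TX}, namely
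\begin{equation}\label{cost}
J(z_0,u)=\int_0^\infty\big(|u(t)|^2+|\dot H(t)|^2\big)\dd t\qquad\qquad(u\in L^2(0,\infty)).
\end{equation}
We impose no bound on the inputs, and we set $J(z_0,u)=+\infty$ if there is no global solution. For large inputs we only use the inequality $J(z_0,u)\ge\|u\|_{L^2}^2$, so the uniqueness of the corresponding solutions plays no role. Our main result is the following.

\begin{theorem}\label{th2}
There exist constants $\varepsilon,c>0$, a Banach space $\cY$ with continuous embeddings $\cW\cap L^1(\R)^2\subset\cY\subset X$, and a real analytic function $\cK$ defined near the origin of $\cY$, with the following properties.
\begin{enumerate}
\item If $\|z_0\|_\cW\le\varepsilon$, then $J(z_0,\cdot)$ has a minimizer in $L^2(0,\infty)$.
\item If $\|z_0\|_\cY\le\varepsilon$, then $J(z_0,\cdot)$ has exactly one minimizer $\bar u$ in $L^2(0,\infty)$. The corresponding solution $\bar z$ of \eqref{s1}--\eqref{s6} satisfies
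\[
\bar u(t)=\cK(\bar z(t)),\qquad\|\bar z(t)\|_X\le c\,(1+t)^{-1/4}\|z_0\|_\cY\qquad\qquad(t\ge0).
\]
\item The differential $K=\cK'(0)$ is the optimal feedback of the linearized problem. If $\|z_0\|_\cY\le\varepsilon$, the nonlinear system closed by $u=Kz$ has a unique global solution. This solution tends to zero in $X$ and
\[
0\le J(z_0,u)-J(z_0,\bar u)\le c\,\|z_0\|_\cY^4 .
\]
\end{enumerate}
\end{theorem}

Theorem \ref{th3} completes this statement with a formula for $\cK$ and with the analyticity of the value function. On the way, Proposition \ref{lin} recovers the linear result \cite[Theorem 1.2]{TX} for all data of finite energy. Theorem \ref{th2} is local, and we do not know whether its second assertion holds for data which are only small in $\cW$. On the other hand, the data are not required to have zero mean.

The local theory of nonlinear regulators goes back to Al'brekht \cite{Al} and Lukes \cite{Lk}. It has been extended to parabolic equations by Breiten, Kunisch and Pfeiffer \cite{BKP1,BKP2} and by Kunisch and Priyasad \cite{KP}. From these works we borrow the use of the implicit function theorem and the comparison with the Riccati feedback. They all require an exponentially stabilizable linearization, a property which fails here, see \cite[Section 5]{TX}. The results which only require strong stabilizability, such as those of Curtain and Oostveen \cite{CO} and of Hastir and Reis \cite{HR}, concern linear systems. We are not aware of an earlier construction of an optimal feedback for a nonlinear floating body problem in an unbounded fluid.

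The obstacle is the slow decay of the waves. For integrable data, the linear flow only has the decay $t^{-1/4}$ of the heat kernel in $L^2$, so that quadratic terms need not be integrable in time. Moreover, an input in $L^2(0,\infty)$ has no decay rate at all. We write the input and the nonlinear terms as time derivatives or as elements of the range of the generator. This gains a factor $t^{-1/2}$, which is just enough to close an estimate in a weak $\ell^4$ norm in time. We prove this estimate for \emph{complex} data. It follows that $(z_0,u)\mapsto\dot H$ is holomorphic with values in $L^2(0,\infty)$, and the local convexity of $J$ is then a consequence of Cauchy's inequalities. Gaining decay from a conservative structure is classical for viscous conservation laws, see Kawashima \cite{Kw} and, for a fluid coupled with an uncontrolled point mass, Koike \cite{Ko}. The use of weak Lebesgue spaces at a critical scaling is familiar from the Navier--Stokes equations, see Yamazaki \cite{Ya}. The combination $q+\mu\,\partial_xh$, by which we control $\partial_xh$, comes from Kanel' \cite{Kn}.

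Section \ref{sec2} collects the known results that we use. In Section \ref{sec3} we put the system in operator form and state three lemmas, whose proofs are in Section \ref{sec6}. Section \ref{sec4} contains the global estimates and the proof of Theorem \ref{th1}. Theorem \ref{th2} is proved in Section \ref{sec5}. The notation $\lesssim$ hides constants which depend only on $a$, $m$, $\bar H$ and $\nu$.

\section{Some background on LQR problems and convolution operators}\label{sec2}

Let $A$ generate a $C^0$ semigroup on a Hilbert space $X$, let $B\in\mathcal L(\mathbb C,X)$ and let $C\in\mathcal L(X,\mathbb C)$. Consider
\begin{equation}\label{LQ}
\dot z=Az+Bu,\qquad z(0)=z_0,\qquad J_L(z_0,u)=\int_0^\infty\big(|u|^2+|Cz|^2\big)\dd t .
\end{equation}
The following facts can be found in \cite[Section 6.2]{CZ} and \cite[Part V, Chapter 1]{BDDM}.

\begin{proposition}\label{LQR}
Assume that for each $z_0\in X$ some input has finite cost. Then the equation
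\begin{equation}\label{ARE}
A^*Pz+PAz-PBB^*Pz+C^*Cz=0\qquad\qquad(z\in\mathcal D(A))
\end{equation}
has a minimal nonnegative self-adjoint solution $P\in\mathcal L(X)$. The cost has a unique minimizer, given by $u=-B^*Pz$, and its minimum is $\langle Pz_0,z_0\rangle$. For every nonnegative self-adjoint solution $\tilde P\in\mathcal L(X)$ of \eqref{ARE} and every trajectory of \eqref{LQ},
\begin{equation}\label{square}
\int_0^T\big(|u|^2+|Cz|^2\big)\dd t+\langle\tilde Pz(T),z(T)\rangle=\langle\tilde Pz_0,z_0\rangle+\int_0^T|u+B^*\tilde Pz|^2\dd t .
\end{equation}
\end{proposition}

The next statement combines de Simon's theorem \cite{dS} with the description of real interpolation spaces by traces and by semigroups, see \cite{Lu}.

\begin{proposition}\label{MR}
Let $A$, with domain $\cZ$, generate an analytic semigroup $\T$ on a Hilbert space $\cX$, and let $1<r<\infty$. Let $\cT$ be the Banach space of those $z\in\cX$ for which
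\begin{equation}\label{trace}
\|z\|_\cT=\|z\|_\cX+\Big(\int_0^1\|A\T_tz\|_\cX^r\dd t\Big)^{1/r}<\infty .
\end{equation}
For $0<\tau\le1$, $z_0\in\cT$ and $f\in L^r((0,\tau);\cX)$, the solution of $\dot z=Az+f$, $z(0)=z_0$, is continuous with values in $\cT$. With $c$ independent of $\tau$, it satisfies
\[
\sup_{[0,\tau]}\|z\|_\cT+\|\dot z\|_{L^r((0,\tau);\cX)}+\|z\|_{L^r((0,\tau);\cZ)}\le c\big(\|z_0\|_\cT+\|f\|_{L^r((0,\tau);\cX)}\big).
\]
\end{proposition}

We also need a special case of Krein's theorem on Wiener--Hopf equations \cite{Kr}.

\begin{proposition}\label{Krein}
Let $\kappa\in L^1(\R)$ have a nonnegative Fourier transform. For $f\in L^1(0,\infty)\cap L^2(0,\infty)$, the solution $u\in L^2(0,\infty)$ of $u(t)+\int_0^\infty\kappa(t-s)u(s)\dd s=f(t)$, $t>0$, belongs to $L^1(0,\infty)$.
\end{proposition}

For a sequence $\rho=(\rho_n)_{n\ge0}$, let $(\rho_j^*)_{j\ge1}$ be the nonincreasing rearrangement of $|\rho|$ and put $\|\rho\|_{s,\infty}=\sup_jj^{1/s}\rho_j^*$. The corresponding space $\ell^{s,\infty}$ contains $\ell^s$ and is contained in $\ell^{s'}$ for every $s'>s$. For $\rho\ge0$ we have
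\begin{gather}
\Big\|\Big(\sum_{k<n}(n-k)^{-3/4}\rho_k\Big)_{n}\Big\|_{4,\infty}\lesssim\|\rho\|_{2,\infty},\label{ON}\\
\sum_{k\le n}(1+s+n-k)^{-3/4}\rho_k\le\sum_{j\ge1}(s+j)^{-3/4}\rho_j^*\lesssim(1+s)^{-1/4}\|\rho\|_{2,\infty}\qquad(s\ge0).\label{HL}
\end{gather}
The first estimate is O'Neil's inequality $\ell^{4/3,\infty}*\ell^{2,\infty}\subset\ell^{4,\infty}$, see \cite{ON}. The second one follows from the rearrangement inequality.

Finally, we use Cauchy's inequalities for holomorphic maps between Banach spaces, and the fact that a bounded weakly holomorphic map is holomorphic, see \cite{Mu}.

\section{Operator form of the nonlinear equations and semigroup estimates}\label{sec3}

In this section and in the next one the spaces are complex. For $q\in Q_0$, let $-\lambda(q)$ be the slope of $q$ on $\cI$. We give $S_0$ the inner product $(\cdot,\cdot)$ of $L^2(\R)$ and $Q_0$ the equivalent inner product
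\[
(q,\varphi)_{Q_0}=\int_\R\frac{q\,\overline\varphi}{\bar d}\dd x+m\lambda(q)\overline{\lambda(\varphi)} .
\]
The resulting inner product on $X$ is denoted by $\langle\cdot,\cdot\rangle$. Let $\Pi_S:L^2(\R)\to S_0$ and $\Pi_Q:L^2(\R)\to Q_0$ be the adjoints of the inclusions. Both leave the values on $\cE$ unchanged, and so both are bounded on $L^1(\R)\cap L^2(\R)$.

Let $D$ be the operator from $Q_0$ to $S_0$ with domain $Q_1$ given by $Dq=q'$. For $\sigma\in S_1$, equal to $\sigma_\cI$ on $\cI$, and $\varphi\in Q_1$,
\[
\int_\R\sigma\varphi'\dd x=-\int_\cE\sigma'\varphi\dd x+\big(\sigma(-a^-)-\sigma_\cI\big)\varphi(-a)-\big(\sigma(a^+)-\sigma_\cI\big)\varphi(a).
\]
The numbers $\varphi(\pm a)$ are coordinates for the affine function $\varphi|_\cI$. It follows that $\mathcal D(D^*)=S_1$ and
\begin{equation}\label{Dstar}
D^*\sigma=-\sigma'\ \text{ on }\cE,\qquad\|D^*\sigma\|_{L^2(\cI)}\asymp|\sigma(-a^-)-\sigma_\cI|+|\sigma(a^+)-\sigma_\cI| .
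\end{equation}
With $\bar\nu=\nu(\bar d)$ we define
\begin{gather*}
\mathcal D(A)=\{(h,q)\in S_0\times Q_1\mid h-\bar\nu Dq\in S_1\},\qquad A(h,q)=\big(-Dq,\ D^*(h-\bar\nu Dq)\big),\\
C(h,q)=\lambda(q),\qquad B=(0,\beta),\qquad\beta(x)=-\Big(m+\frac{2a^3}{3\bar H}\Big)^{-1}x\,\mathbf 1_\cI(x).
\end{gather*}
We identify the vector $B$ with the operator $u\mapsto uB$. One checks that $(\varphi,\beta)_{Q_0}=\lambda(\varphi)$ for $\varphi\in Q_0$. Hence
\begin{equation}\label{Bb}
C=B^*,\qquad B=Ab,\quad\text{where}\quad b=\Big(-\frac1{2a}\mathbf 1_\cI,\,0\Big).
\end{equation}
The nonlinear terms are
\[
R(z)=\Big(0,\ \Pi_Q\Big[\frac qd-\frac q{\bar d}\Big]\Big),\qquad F(z)=\Big(\Pi_S\Big[\frac{q^2}{2d^2}-(\nu(d)-\bar\nu)Dq\Big],\ 0\Big).
\]

\begin{proposition}\label{equiv}
Let $u\in L^2(0,T)$ and $z\in\E(0,T)$ be real, with $\inf d>0$. Then $z$ is a solution of \eqref{s1}--\eqref{s6} if and only if
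\begin{equation}\label{op}
\ddt\big(z+R(z)\big)=A\big(z+F(z)\big)+Bu,\qquad z(0)=z_0 .
\end{equation}
In this case $\dot H=Cz$.
\end{proposition}

\begin{proof}
The first component of \eqref{op} is \eqref{s1}, which gives $\dot H=\lambda(q)$. The second one says that
\begin{equation}\label{weak}
\ddt\Big[\int_\R\frac{q\varphi}d\dd x+m\lambda(q)\lambda(\varphi)\Big]=\int_\R\Theta\varphi'\dd x+u\lambda(\varphi)\qquad\qquad(\varphi\in Q_1).
\end{equation}
Assume that \eqref{s2} and \eqref{s3} hold and that $\Theta+p$ is continuous at $-a$. After integration by parts on $\cE$ and on $\cI$, \eqref{weak} becomes
\[
\big[(\Theta+p)(a^+)-(\Theta+p)(a^-)\big]\varphi(a)+\Big(m\ddot H-u-\int_\cI p\dd x\Big)\lambda(\varphi)=0 .
\]
So every solution satisfies \eqref{weak}. Conversely, \eqref{weak} gives \eqref{s2} on $\cE$. We define $p$ on $\cI$ by $(\Theta+p)(x)=\Theta(-a^-)-\int_{-a}^x\partial_t(q/d)$. The last display then holds. Since $\varphi(a)$ and $\lambda(\varphi)$ are arbitrary, it yields \eqref{s4} and \eqref{s5}.
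\end{proof}

In particular, the linearized system is \eqref{LQ}. To state its decay properties we set $X_\sharp=X\cap L^1(\R)^2$ and
\[
\|z\|_\sharp=\|z\|_X+\|z\|_{L^1(\R)},\qquad[z]=\sup_{x\in\R}\|z\|_{L^2(x,x+1)} .
\]
The next two lemmas are proved in Appendix A.

\begin{lemma}\label{decay}
The operator $A$ generates an analytic contraction semigroup $\T$ on $X$. For $t>0$,
\begin{gather}
\|A\T_t\|_{\mathcal L(X)}\lesssim t^{-1}+t^{-1/2},\label{d1}\\
\|\T_tz\|_X\lesssim(1+t)^{-1/4}\|z\|_\sharp,\qquad[\T_tz]\lesssim(1+t)^{-1/4}\|z\|_X,\label{d2}\\
\|C\T_t\|_{X'}=\|\T_tB\|_X\lesssim(1+t)^{-3/4},\qquad\|CA\T_t\|_{X'}=\|A\T_tB\|_X\lesssim\min\big(t^{-3/4},t^{-5/4}\big).\label{d3}
\end{gather}
\end{lemma}

By the semigroup property, \eqref{d1} and \eqref{d2} imply
\begin{equation}\label{d4}
\|A\T_tz\|_X\lesssim t^{-3/4}\|z\|_\sharp,\qquad[A\T_tz]\lesssim t^{-1}\|z\|_\sharp\qquad\qquad(t\ge1).
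\end{equation}
Let $X_\flat$ be the Banach space of those $z\in X$ for which
\[
\|z\|_\flat=\sup_{t\ge0}\,(1+t)^{1/4}\|\T_tz\|_X<\infty .
\]
By \eqref{d2}, $X_\sharp\subset X_\flat$. We also put $\omega(z)=\|q+\mu h'\|_{L^2(\cE)}$, so that $\|z\|_\cX\asymp\|z\|_X+\omega(z)$.

\begin{lemma}\label{restr}
The semigroup $\T$ restricts to a $C^0$ contraction semigroup on $X_\flat$. It also restricts to an analytic semigroup on $\cX$, whose generator has domain $\cZ$, and
\begin{equation}\label{om}
\omega(\T_tz)\le e^{-t/\mu}\omega(z)+\|z\|_X\qquad\qquad(z\in\cX,\ t\ge0).
\end{equation}
The space $\cT$ defined by \eqref{trace} with $r=5/4$ contains $B$, and $\cW\subset\cT$ continuously.
\end{lemma}

The space in Theorem \ref{th2} is the real part of
\[
\cY=\cT\cap X_\flat,\qquad\|z\|_\cY=\|z\|_\cT+\|z\|_\flat .
\]
It contains $\cW\cap L^1(\R)^2$ and the vector $B$.

\begin{remark}\label{remB}
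The function $\beta$ jumps at $\pm a$, so $B\notin\cW$. The optimal feedback will involve the derivative of the value function in the direction $B$. This is why we work with $r=5/4$ instead of $r=2$.
\end{remark}

We equip $\E(s,t)$ with the norm $\sup_{[s,t]}\|z\|_\cX+\|\dot z\|_{L^r((s,t);\cX)}+\|z\|_{L^r((s,t);\cZ)}$, and we write \eqref{op} as
\begin{equation}\label{opN}
\dot z=Az+\cN(z)+Bu,\qquad\cN(z)=AF(z)-\ddt R(z).
\end{equation}
The last lemma is proved in Appendix B.

\begin{lemma}\label{nl}
There exists $\eta_0>0$ such that $R(z)$ is defined for all complex $z\in\cX$ with $\|z\|_\cX\le\eta_0$, and $F(z)$ is defined if moreover $q\in Q_1$. They satisfy
\begin{gather}
\|R(z)\|_\sharp\lesssim\|z\|_\cX^2,\qquad\|F(z)\|_\sharp\lesssim\|z\|_\cX\|q\|_{H^1(\R)},\label{n1}\\
\|R(z)\|_X+\|F(z)\|_X\lesssim[z]^{1/2}\|z\|_\cX^{1/2}\|q\|_{H^1(\R)} .\label{n2}
\end{gather}
For $0<\tau\le1$, the map $\cN$ is holomorphic from the ball of radius $\eta_0$ of $\E(0,\tau)$ to $L^r((0,\tau);\cX\cap X_\sharp)$. We have $\cN(0)=0$ and, uniformly in $\tau$,
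\begin{equation}\label{n3}
\|\cN(z)-\cN(\tilde z)\|_{L^r((0,\tau);\cX\cap X_\sharp)}\lesssim\big(\|z\|_{\E(0,\tau)}+\|\tilde z\|_{\E(0,\tau)}\big)\|z-\tilde z\|_{\E(0,\tau)} .
\end{equation}
\end{lemma}

For complex data, a solution means a solution of \eqref{op} in $\E(0,T)$ with $\|z(t)\|_\cX\le\eta_0$.

\section{Well-posedness and estimates on the infinite time interval}\label{sec4}

We first solve the equations on an interval of length one.

\begin{proposition}\label{local}
There exists $\eta_1\in(0,1)$ such that, if $\delta=\|z_0\|_\cT+\|u\|_{L^2(0,1)}\le\eta_1$, then \eqref{op} has a unique solution on $[0,\tau]$ for each $\tau\le1$. It is real for real data, it depends holomorphically on $(z_0,u)$ in $\E(0,1)\cap C([0,1];\cT)$, and
\begin{equation}\label{loc1}
\|z\|_{\E(0,1)}+\sup_{[0,1]}\|z\|_\cT+\|q\|_{L^2((0,1);H^1(\R))}\lesssim\delta,\qquad\|\cN(z)\|_{L^r((0,1);\cX\cap X_\sharp)}\lesssim\delta^2 .
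\end{equation}
If $z_0\in\cY$, then $z\in C([0,1];\cY)$. Two such solutions with the same initial state satisfy
\begin{equation}\label{loc2}
\sup_{[0,\tau]}\|z-\tilde z\|_\cY\lesssim\|u-\tilde u\|_{L^2(0,\tau)}\qquad\qquad(0<\tau\le1).
\end{equation}
\end{proposition}

\begin{proof}
Consider the map sending $\zeta$ to the solution of $\dot z=Az+\cN(\zeta)+Bu$, $z(0)=z_0$. By Proposition \ref{MR} and \eqref{n3}, it is a uniform contraction of a small ball of $\E(0,1)$. It is holomorphic in $(\zeta,z_0,u)$ and it preserves real functions. This gives existence, holomorphy and \eqref{loc1}. For the bound on $q$ we use $\|q\|_{H^1}^2\lesssim\|z\|_\cX\|z\|_\cZ$.

Suppose that another solution agrees with $z$ up to time $s$. As $\tau\to0$, the norms of both solutions in $\E(s,s+\tau)$ tend to $\|z(s)\|_\cX\lesssim\eta_1$. Proposition \ref{MR} and \eqref{n3} then show that they agree beyond $s$. This proves uniqueness.

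The same two results bound $z-\tilde z$ in $\E(0,\tau)\cap C([0,\tau];\cT)$ by the right-hand side of \eqref{loc2}. Finally, $\cN(z)+Bu$ is integrable with values in $X_\sharp\subset X_\flat$. Duhamel's formula in $X_\flat$ and \eqref{n3} give the continuity in $X_\flat$ and the remaining part of \eqref{loc2}.
\end{proof}

We shall apply this proposition successively on the intervals $I_n=[n,n+1]$. Put
\[
\alpha_n=\|z(n)\|_\cT,\qquad\delta_n=\alpha_n+\|u\|_{L^2(I_n)},\qquad\rho_n=\alpha_n^2+\|u\|_{L^2(I_n)} .
\]
Assume that $\delta_n\le\eta_1$ for $n<N$, so that the solution exists on $[0,N]$. For these $n$ we have $\delta_n^2\lesssim\rho_n$, and hence $\|z(n+1)-\T_1z(n)\|_\cT\lesssim\rho_n$. Let $\theta=e^{-1/\mu}$. By \eqref{om} and since $\T_1\in\mathcal L(\cX,\cT)$,
\[
\omega(z(n+1))\le\theta\,\omega(z(n))+\|z(n)\|_X+c\rho_n,\qquad\alpha_{n+1}\lesssim\omega(z(n))+\|z(n)\|_X+\rho_n .
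\]
By iteration,
\begin{equation}\label{high}
\alpha_n\lesssim\theta^n\alpha_0+\sum_{k<n}\theta^{n-k}\big(\|z(k)\|_X+\rho_k\big)\qquad\qquad(n\le N).
\end{equation}
Thus it is enough to control the norm in $X$. For real data the energy does this.

\begin{proposition}\label{energy}
There exists $\varepsilon_0>0$ such that, for real $z_0\in\cT$ and $u\in L^2(0,\infty)$ with $\varepsilon=\|z_0\|_\cT+\|u\|_{L^2}\le\varepsilon_0$, there is a unique global solution. It satisfies $\sup_n\|z\|_{\E(n,n+1)}\lesssim\varepsilon$ and
\begin{equation}\label{en}
\sup_{t\ge s}\|z(t)\|_X+\|\dot H\|_{L^2(s,\infty)}\lesssim\|z(s)\|_X+\|u\|_{L^2(s,\infty)}\qquad\qquad(s\ge0).
\end{equation}
\end{proposition}

\begin{proof}
Assume that $\delta_n\le\eta_1$ for $n<N$. We take the inner product of \eqref{op} with $z$ and use the identity $q\,\partial_t(q/d)=\partial_t(q^2/2d)+(q^2/2d^2)\,\partial_xq$. This gives
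\[
\frac12\ddt\Big[\int_\R\Big(h^2+\frac{q^2}d\Big)\dd x+m\dot H^2\Big]+\int_\R\nu(d)(\partial_xq)^2\dd x=u\dot H .
\]
The bracket is comparable to $\|z\|_X^2$. The part of the last integral over $\cI$ equals $2a\nu(\bar H+H)\dot H^2$. Young's inequality therefore gives \eqref{en} on $[0,N]$. By \eqref{high},
\[
\alpha_N\le c\big(\varepsilon+\max_{k<N}\alpha_k^2\big),
\]
with $c\ge1$ independent of $N$. If $\varepsilon_0$ is small, induction gives $\alpha_N\le2c\varepsilon$ and $\delta_N\le\eta_1$ for all $N$. The assertions follow from Proposition \ref{local}.
\end{proof}

The energy does not control differences of solutions uniformly in time. The next theorem, which is the central estimate of the paper, provides this control for the output.

\begin{theorem}\label{key}
There exists $\varepsilon_1>0$ such that, for all complex $z_0\in\cY$ and $u\in L^2(0,\infty)$ with $\varepsilon=\|z_0\|_\cY+\|u\|_{L^2}<\varepsilon_1$, equation \eqref{op} has a unique global solution, and
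\begin{equation}\label{k1}
\|(\alpha_n)\|_{4,\infty}+\sup_{t\ge0}\|z(t)\|_\cY\lesssim\varepsilon,\qquad\lim_{t\to\infty}\|z(t)\|_\cT=0 .
\end{equation}
Let $z_L$ be the solution of the linear equation \eqref{LQ} with the same $z_0$ and $u$. If $\Gamma\in X'$ satisfies
\begin{equation}\label{Gam}
M_\Gamma=\|\Gamma\|_{X'}+\Big(\int_0^\infty\|\Gamma\T_t\|_{X'}^2\dd t\Big)^{1/2}+\int_0^\infty\|\Gamma A\T_t\|_{X'}\dd t<\infty,
\end{equation}
then
\begin{equation}\label{k2}
\|\Gamma(z-z_L)\|_{L^2(0,\infty)}\lesssim M_\Gamma\,\varepsilon^2 .
\end{equation}
Finally, the map $\cO(z_0,u)=Cz$ is bounded and holomorphic from the ball $\{\varepsilon<\varepsilon_1\}$ to $L^2(0,\infty)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a representation formula.} Assume that $\delta_n\le\eta_1$ for $n<N$. Put
\[
\xi=z+R(z),\qquad G=F(z)-R(z)+bu .
\]
By \eqref{n1} and \eqref{loc1},
\begin{equation}\label{Gb}
\|\xi(0)\|_\flat\lesssim\varepsilon,\qquad\|R(z(n))\|_\sharp+\int_{I_n}\big(\|G\|_\sharp+\|\cN(z)+Bu\|_\sharp\big)\dd t\lesssim\rho_n\qquad(n<N).
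\end{equation}
By \eqref{op} and \eqref{Bb}, the derivative of $\tau\mapsto\T_{t-\tau}\xi(\tau)$ is $A\T_{t-\tau}G(\tau)$ for $\tau<t$. Hence
\begin{equation}\label{cons}
\T_{t-t'}\xi(t')=\T_t\xi(0)+\int_0^{t'}A\T_{t-\tau}G(\tau)\dd\tau\qquad\qquad(0\le t'<t\le N).
\end{equation}
Let $t\in I_n$, with $n<N$, and let $n'=\max(n-1,0)$. We use \eqref{cons} up to time $n'$ and Duhamel's formula for \eqref{opN} afterwards. This yields
\[
z(t)=\T_t\xi(0)+\int_0^{n'}A\T_{t-\tau}G\dd\tau-\T_{t-n'}R(z(n'))+\int_{n'}^t\T_{t-\tau}\big(\cN(z)+Bu\big)\dd\tau .
\]
In the first integral $t-\tau\ge1$. Using \eqref{d2}, \eqref{d4} and \eqref{Gb}, we obtain, for $s\ge0$,
\begin{align}
\|\T_sz(t)\|_X&\lesssim\frac{\varepsilon}{(1+s+n)^{1/4}}+\sum_{k\le n}\frac{\rho_k}{(1+s+n-k)^{3/4}}+\frac{\rho_{n'}+\rho_n}{(1+s)^{1/4}},\label{r1}\\
[z(t)]&\lesssim\frac{\varepsilon}{(1+n)^{1/2}}+\sum_{k\le n}\frac{\rho_k}{1+n-k}.\label{r2}
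\end{align}

\emph{Step 2: proof of \eqref{k1}.} We take $s=0$ and $t=n+1$ in \eqref{r1} and insert the result in \eqref{high}. Convolution with $(\theta^n)$ preserves polynomial bounds, so
\[
\alpha_n\lesssim\varepsilon(1+n)^{-1/4}+\sum_{k<n}(n-k)^{-3/4}\rho_k\qquad\qquad(n\le N).
\]
Let $\Lambda_N=\|(\alpha_n)_{n\le N}\|_{4,\infty}$. Then $\|(\rho_k)_{k<N}\|_{2,\infty}\lesssim\Lambda_{N-1}^2+\varepsilon$, and \eqref{ON} gives
\[
\Lambda_N\le c\,(\varepsilon+\Lambda_{N-1}^2),
\]
with $c\ge1$ independent of $N$. Choose $\varepsilon_1$ with $4c^2\varepsilon_1\le1$ and $(2c+1)\varepsilon_1\le\eta_1$. Since $\Lambda_0\le\varepsilon$, induction shows that $\Lambda_N\le2c\varepsilon$ and $\delta_N<\eta_1$ for every $N$. So the solution is global and
\begin{equation}\label{seq}
\|(\delta_n)\|_{4,\infty}+\|(\rho_n)\|_{2,\infty}\lesssim\varepsilon .
\end{equation}
By \eqref{loc1}, $\sup_{I_n}\|z\|_\cT\lesssim\delta_n$, and $\delta_n$ tends to zero. By \eqref{r1} and \eqref{HL}, $\|z(t)\|_\flat\lesssim\varepsilon$. This proves \eqref{k1}.

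\emph{Step 3: the nonlinear terms are square integrable in time.} The sequence $(\rho_n)$ is only known to lie in $\ell^{2,\infty}$, so we use the better decay of $\gamma_n=\sup_{I_n}[z]$. We have $(\rho_n)\in\ell^{5/2}$ and $((1+n)^{-1})\in\ell^{15/14}$. By \eqref{r2} and Young's inequality, $\|(\gamma_n)\|_{\ell^3}\lesssim\varepsilon$. By \eqref{n2} and \eqref{loc1}, the norms of $F(z)$ and $R(z)$ in $L^2(I_n;X)$ are $\lesssim\gamma_n^{1/2}\delta_n^{3/2}$. H\"older's inequality and \eqref{seq} now give
\begin{equation}\label{FR}
\|F(z)\|_{L^2((0,\infty);X)}+\|R(z)\|_{L^2((0,\infty);X)}\lesssim\|(\gamma_n)\|_{\ell^3}^{1/2}\,\|(\delta_n)\|_{\ell^{9/2}}^{3/2}\lesssim\varepsilon^2 .
\end{equation}

\emph{Step 4: the outputs.} We apply $\Gamma$ to \eqref{cons} and let $t'\to t$. Since $A\T_tb=\T_tB$, for almost every $t$ we get
\[
\Gamma\big(z(t)-z_L(t)\big)=\Gamma\T_tR(z_0)-\Gamma R(z(t))+\int_0^t\Gamma A\T_{t-\tau}\big(F(z)-R(z)\big)(\tau)\dd\tau .
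\]
Estimate \eqref{k2} follows from \eqref{n1}, \eqref{FR} and Young's inequality.

By \eqref{d3}, $C$ satisfies \eqref{Gam}. Moreover $Cz_L=\Psi z_0+\F u$, where
\begin{equation}\label{PsiF}
(\Psi z_0)(t)=C\T_tz_0,\qquad\F u=g*u,\qquad g(t)=C\T_tB=CA\T_tb .
\end{equation}
Again by \eqref{d3}, $\Psi\in\mathcal L(X,L^2(0,\infty))$ and $g\in L^1(0,\infty)\cap L^2(0,\infty)$. Thus
\begin{equation}\label{Oexp}
\|\cO(z_0,u)\|_{L^2}\lesssim\varepsilon,\qquad\|\cO(z_0,u)-\Psi z_0-\F u\|_{L^2}\lesssim\varepsilon^2 .
\end{equation}
For each $N$, Proposition \ref{local} shows that $(z_0,u)\mapsto z\in\E(0,N)$ is holomorphic on the ball $\{\varepsilon<\varepsilon_1\}$. For $w\in L^2(0,\infty)$, the holomorphic functions $\int_0^N\cO w\dd t$ converge to $\int_0^\infty\cO w\dd t$ uniformly on this ball, by \eqref{Oexp}. So $\cO$ is bounded and weakly holomorphic, hence holomorphic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
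Since $\cW\subset\cT$, the first assertion follows from Propositions \ref{equiv} and \ref{energy}. Since $\cW\cap L^1(\R)^2\subset\cY$, the second one follows from \eqref{k1}.
\end{proof}

\section{The optimal control problem}\label{sec5}

\subsection{The Riccati feedback}

In \cite{TX} the Riccati equation is posed in $\cW$. In view of Remark \ref{remB} we pose it in $X$, and we give a direct proof of what we need. The first part of the next proposition is in the spirit of \cite{CO,TX}. Its last assertion is what allows the Riccati feedback to be used in the nonlinear equations.

\begin{proposition}\label{lin}
For the operators of Section \ref{sec3}, equation \eqref{ARE} has exactly one nonnegative self-adjoint solution $P\in\mathcal L(X)$. Let $K=-B^*P$. For every $z_0\in X$, the cost $J_L(z_0,\cdot)$ has the unique minimizer
\begin{equation}\label{UL}
U_Lz_0=-(I+\F^*\F)^{-1}\F^*\Psi z_0 .
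\end{equation}
It is given by the feedback $u=Kz$, and the optimal state tends to zero in $X$. Moreover, $\Gamma=K$ satisfies \eqref{Gam}.
\end{proposition}

\begin{proof}
We have $J_L(z_0,u)=\|u\|^2+\|\Psi z_0+\F u\|^2<\infty$. This gives \eqref{UL} and allows us to apply Proposition \ref{LQR}. Let $P$ be the minimal solution.

Every trajectory of \eqref{LQ} with $u\in L^2(0,\infty)$ tends to zero. Indeed, $\T_tz_0\to0$ by \eqref{d2} and the density of $X_\sharp$ in $X$. The norm of the forced part is bounded by the convolution of the square integrable functions $\|\T_tB\|_X$ and $|u|$, which tends to zero. If $\tilde P$ is any nonnegative solution, letting $T\to\infty$ in \eqref{square} gives $\langle\tilde Pz_0,z_0\rangle\le J_L(z_0,u)$ for all $u$. Hence $\tilde P\le P$, and so $\tilde P=P$.

Let $u_B=U_LB$ and $y_B=g+\F u_B$ be the optimal input and output for the initial state $B$, with $g$ as in \eqref{PsiF}. They are real, and $u_B+\F^*y_B=0$. By polarization of the optimal cost,
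\[
\langle Pz,B\rangle=(U_Lz,u_B)_{L^2}+(\Psi z+\F U_Lz,y_B)_{L^2}=(\Psi z,y_B)_{L^2}.
\]
In other words,
\begin{equation}\label{Kform}
Kz=-\int_0^\infty y_B(s)\,C\T_sz\dd s\qquad\qquad(z\in X).
\end{equation}
The operator $\F^*\F$ has the kernel $\kappa(t-s)$, where $\kappa(t)=\int_0^\infty g(\tau)g(\tau+|t|)\dd\tau$. The function $\kappa$ is integrable and its Fourier transform is $|\hat g|^2$. Also $(I+\F^*\F)u_B=-\F^*g\in L^1\cap L^2$. By Proposition \ref{Krein}, $u_B\in L^1(0,\infty)$, and therefore $y_B\in L^1(0,\infty)$. Formula \eqref{Kform} and Minkowski's inequality give $M_K\le\|y_B\|_{L^1}M_C<\infty$.
\end{proof}

\subsection{Nonlinear feedback design}

From now on the data are real. We denote the value function by $V(z_0)=\inf_uJ(z_0,u)$, and we put
\[
\chi(H)=\Big(m+\frac{2a^3}{3\bar H}\Big)\Big(m+\frac{2a^3}{3(\bar H+H)}\Big)^{-1}.
\]
This factor accounts for the change of the added mass with the position of the solid. For real $\varphi\in Q_0$ we have $\chi(H)\big[\int_\cI\beta\varphi/d\dd x+m\lambda(\beta)\lambda(\varphi)\big]=\lambda(\varphi)$, which means that
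\begin{equation}\label{chi}
\big(I+R'(z)\big)\chi(H)B=B .
\end{equation}
The following theorem is the detailed form of the last two assertions of Theorem \ref{th2}.

\begin{theorem}\label{th3}
There exist $0<\varepsilon_3<\varepsilon_2$ such that the following holds, with $\Omega=\{z\in\cY\mid\|z\|_\cY<\varepsilon_2\}$.
\begin{enumerate}
\item For $z_0\in\Omega$, the cost $J(z_0,\cdot)$ has a unique minimizer $U(z_0)$ in $L^2(0,\infty)$. The maps $U$ and $V$ are real analytic on $\Omega$, and so is
\begin{equation}\label{feed}
\cK(z)=-\tfrac12\,\chi(H)\,V'(z)B .
\end{equation}
For $z\in\Omega$,
\begin{equation}\label{taylor}
\|U(z)-U_Lz\|_{L^2}+|\cK(z)-Kz|\lesssim\|z\|_\cY^2,\qquad|V(z)-\langle Pz,z\rangle|\lesssim\|z\|_\cY^3 .
\end{equation}
\item If $\|z_0\|_\cY\le\varepsilon_3$, the optimal trajectory $\bar z$ remains in $\Omega$ and $\bar u=U(z_0)$ satisfies $\bar u(t)=\cK(\bar z(t))$. The system closed by $u=\cK(z)$ has no other solution starting from $z_0$, and $\|\bar z(t)\|_X\lesssim(1+t)^{-1/4}\|z_0\|_\cY$.
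\item If $\|z_0\|_\cY\le\varepsilon_3$, system \eqref{s1}--\eqref{s6} closed by $u=Kz$ has a unique global solution. It tends to zero in $\cT$, and
\[
\|u-\bar u\|_{L^2}\lesssim\|z_0\|_\cY^2,\qquad0\le J(z_0,u)-V(z_0)\lesssim\|z_0\|_\cY^4 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the minimizer.} By Theorem \ref{key}, $J=\|u\|^2+\|\cO(z_0,u)\|^2$ is real analytic near the origin of $\cY\times L^2(0,\infty)$. By Cauchy's inequalities, the first two derivatives of $\cO$ are bounded on the ball of radius $\varepsilon_1/2$. We have
\[
\partial_u^2J(w,w)=2\|w\|^2+2\|\partial_u\cO\,w\|^2+2\big(\cO,\partial_u^2\cO(w,w)\big)_{L^2}.
\]
In view of \eqref{Oexp}, there is $\varepsilon_*\in(0,\varepsilon_1/4)$ such that
\begin{equation}\label{convex}
\|w\|^2\le\partial_u^2J(z_0,u)(w,w)\lesssim\|w\|^2\qquad\qquad(\|z_0\|_\cY\le\varepsilon_*,\ \|u\|_{L^2}\le\varepsilon_*).
\end{equation}
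The equation $\partial_uJ=0$ reads $u+(\partial_u\cO)^*\cO=0$. By \eqref{Oexp}, its linearization at the origin is $(I+\F^*\F)u+\F^*\Psi z_0=0$. The analytic implicit function theorem provides an analytic solution $u=U(z_0)$, with $U(0)=0$ and $U'(0)=U_L$.

Take $\varepsilon_2\le\varepsilon_*$ so small that $\|U(z_0)\|<\varepsilon_*$ and $J(z_0,0)<\varepsilon_*^2$ on $\Omega$. By \eqref{convex}, $U(z_0)$ is the only minimizer in the ball $\|u\|\le\varepsilon_*$. Outside this ball, $J(z_0,u)>\varepsilon_*^2>J(z_0,0)$. So $U(z_0)$ is the only minimizer in $L^2(0,\infty)$.

It follows that $V(z)=J(z,U(z))$ is analytic, and that
\begin{equation}\label{env}
V'(z)=\partial_zJ(z,U(z)).
\end{equation}
By \eqref{Oexp}, the Taylor series of $V$ at zero begins with $J_L(z,U_Lz)=\langle Pz,z\rangle$. As $B\in\cY$, formula \eqref{feed} defines an analytic function, with $\cK(0)=0$ and $\cK'(0)=K$. After reducing $\varepsilon_2$, we obtain \eqref{taylor}, and $\cK$ is Lipschitz on $\Omega$.

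\emph{Step 2: the feedback law.} By \eqref{k1}, $\sup_t\|\bar z(t)\|_\cY\lesssim\|z_0\|_\cY$. So $\bar z$ remains in $\Omega$ if $\varepsilon_3$ is small. For each $s\ge0$,
\begin{equation}\label{DP}
\bar u(s+\cdot)=U(\bar z(s)),
\end{equation}
since otherwise we could lower the cost by changing $\bar u$ after time $s$.

Let $\mathcal S(z_0,u)$ denote the solution of \eqref{op}. Its derivatives along $\bar z$ solve
\begin{equation}\label{linz}
\ddt\big[(I+R'(\bar z))\zeta\big]=A\big(I+F'(\bar z)\big)\zeta+Bw,
\end{equation}
where $w$ is the variation of the input. This equation is $\dot\zeta=A\zeta+\cN'(\bar z)\zeta+Bw$. By \eqref{n3}, $\cN'(\bar z)$ is small on each interval $I_n$. Proposition \ref{MR} thus shows that a solution of \eqref{linz} in $\E(0,T)$ is determined by $\zeta(0)$ and $w$.

Let $\chi_s$ be the value of $\chi(H)$ at the state $\bar z(s)$. For $t\ge s$, set
\[
\zeta_s(t)=\big[\partial_z\mathcal S\big(\bar z(s),\bar u(s+\cdot)\big)\,\chi_sB\big](t-s).
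\]
The pair $(\bar z(s),\bar u(s+\cdot))$ is continuous in $s$ with values in $\cY\times L^2(0,\infty)$. Hence $s\mapsto\zeta_s(s+\cdot)$ is continuous with values in $\E(0,T)$ for every $T$, and $s\mapsto C\zeta_s(s+\cdot)$ is continuous with values in $L^2(0,\infty)$. By \eqref{chi},
\[
\big(I+R'(\bar z(t))\big)\zeta_s(t)=B+\int_s^tA\big(I+F'(\bar z)\big)\zeta_s\dd\tau .
\]
Let $w$ be continuous with compact support in $(0,\infty)$. We multiply the last identity by $w(s)$ and integrate over $s\in(0,t)$. By Fubini's theorem, $\zeta(t)=\int_0^t\zeta_s(t)w(s)\dd s$ belongs to $\E(0,T)$ and solves \eqref{linz} with $\zeta(0)=0$. Therefore $\zeta=\partial_u\mathcal S(z_0,\bar u)w$, and
\[
0=\tfrac12\,\partial_uJ(z_0,\bar u)w=\int_0^\infty w(s)\Big[\bar u(s)+\int_s^\infty C\bar z(t)\,C\zeta_s(t)\dd t\Big]\dd s .
\]
The inner integral is $\frac12\partial_zJ(\bar z(s),\bar u(s+\cdot))\chi_sB$. By \eqref{env} and \eqref{DP}, it equals $-\cK(\bar z(s))$. Since $w$ is arbitrary, $\bar u$ coincides with the continuous function $\cK(\bar z)$.

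Let $z$ be another solution of the closed loop system which agrees with $\bar z$ up to time $s$. For small $\tau$, \eqref{loc2} and the Lipschitz property of $\cK$ give
\[
\sup_{[s,s+\tau]}\|z-\bar z\|_\cY\lesssim\tau^{1/2}\sup_{[s,s+\tau]}\|z-\bar z\|_\cY .
\]
So the two solutions agree beyond $s$, and hence for all times.

\emph{Step 3: decay.} By \eqref{DP} and by \eqref{en} for the zero input,
\[
\|\bar u\|_{L^2(s,\infty)}^2\le V(\bar z(s))\le J(\bar z(s),0)\lesssim\|\bar z(s)\|_X^2 .
\]
Using \eqref{en} again, we get $\|\bar z(t)\|_X\lesssim\|\bar z(s)\|_X$ for $t\ge s$. For $t\in I_n$, \eqref{k1} then gives
\[
\|\bar z(t)\|_X\lesssim\min_{k\le n}\alpha_k\le(1+n)^{-1/4}\|(\alpha_k)\|_{4,\infty}\lesssim(1+t)^{-1/4}\|z_0\|_\cY .
\]

\emph{Step 4: the Riccati feedback in the nonlinear system.} Suppose that $\|z(s)\|_\cT\le\eta_1/2$. By \eqref{loc1} and \eqref{loc2}, the map $u\mapsto Kz$ is a contraction of the ball of radius $\eta_1/2$ of $L^2(s,s+\tau)$, for a fixed small $\tau$. So the closed loop solution exists and is unique as long as $\|z(t)\|_\cT\le\eta_1/2$.

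Put $e(T)=\|z_0\|_\cY+\|u\|_{L^2(0,T)}$. While $e(T)<\varepsilon_1$, Theorem \ref{key} applies to the input $u\mathbf 1_{(0,T)}$. With $z_L$ as in that theorem, \eqref{k2} and Proposition \ref{lin} give
\[
\|u-Kz_L\|_{L^2(0,T)}=\|K(z-z_L)\|_{L^2(0,T)}\lesssim e(T)^2 .
\]
We subtract the optimal pair of the linear problem from $(u,z_L)$. The difference is a trajectory of \eqref{LQ} starting from zero, and \eqref{square} yields
\begin{equation}\label{cl}
\|u-U_Lz_0\|_{L^2(0,T)}\le\|u-Kz_L\|_{L^2(0,T)}\lesssim e(T)^2 .
\end{equation}
Hence $e(T)\lesssim\|z_0\|_\cY+e(T)^2$. The function $e$ is continuous and $e(0)=\|z_0\|_\cY$. For small $\varepsilon_3$ we deduce that $e(T)\lesssim\|z_0\|_\cY$ on the whole interval of existence. By \eqref{k1}, $\|z(t)\|_\cT$ then stays below $\eta_1/4$, so the solution is global and tends to zero.

Letting $T\to\infty$ in \eqref{cl} and using \eqref{taylor}, we find $\|u-\bar u\|_{L^2}\lesssim\|z_0\|_\cY^2$. Since $\partial_uJ(z_0,\bar u)=0$, the upper bound in \eqref{convex} gives $J(z_0,u)-V(z_0)\lesssim\|u-\bar u\|_{L^2}^2\lesssim\|z_0\|_\cY^4$.
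\end{proof}

\subsection{Proof of Theorem \ref{th2}}

The second and third assertions are contained in Theorem \ref{th3}. To prove the first one, let $z_0$ be small in $\cW$, hence in $\cT$. By \eqref{en}, $J(z_0,0)\lesssim\|z_0\|_X^2$. Take a minimizing sequence $(u_j)$ with $J(z_0,u_j)\le J(z_0,0)$. Then $\|u_j\|_{L^2}\lesssim\|z_0\|_X$, so Proposition \ref{energy} applies. The solutions $z_j$ are bounded in $\E(0,T)$ for each $T$, and the depths $d_j$ stay in a compact subset of $(0,\infty)$.

Along a subsequence, $u_j\rightharpoonup u$ in $L^2(0,\infty)$ and $z_j\rightharpoonup z$ in $\E(0,T)$ for each $T$. By the Arzel\`a--Ascoli theorem, $h_j\to h$ uniformly on bounded subsets of $[0,T]\times(\cE\cup\cI)$. The sequence $(q_j)$ is bounded in $L^2((0,T);H^1(\R))\cap W^{1,r}((0,T);L^2(\R))$. By the Aubin--Lions lemma, $q_j\to q$ in $L^2_{\rm loc}([0,T]\times\R)$, while $\partial_xq_j\rightharpoonup\partial_xq$ in $L^2$.

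We can thus pass to the limit in \eqref{s1}, in \eqref{s6}, and in \eqref{weak} for compactly supported $\varphi\in Q_1$. Such $\varphi$ are dense in $Q_1$, so $z$ is the solution with input $u$. Since $Cz_j\rightharpoonup Cz$ in $L^2(0,T)$ for each $T$, we have $J(z_0,u)\le\liminf_jJ(z_0,u_j)$. Hence $u$ is a minimizer. \qed

\section{Appendix}\label{sec6}

\subsection{Appendix A}

Here we prove the two lemmas on the linear semigroup.

\begin{proof}[Proof of Lemma \ref{decay}]
The operator $-A$ is associated with the form
\[
\mathfrak a\big((h,q),(k,\varphi)\big)=(Dq,k)-(h,D\varphi)+(\bar\nu Dq,D\varphi)
\]
on the dense subspace $S_0\times Q_1$ of $X$. This form is continuous and ${\rm Re}\,\mathfrak a(z,z)=(\bar\nu Dq,Dq)$, so it is accretive and closed. Hence $A$ generates an analytic contraction semigroup, see \cite[Chapter 1]{Ou}. Inspection of the adjoint form shows that
\begin{equation}\label{sym}
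A^*=\Sigma A\Sigma,\qquad\T_t^*=\Sigma\T_t\Sigma,\qquad\text{where }\Sigma(h,q)=(-h,q).
\end{equation}
For $z\in\mathcal D(A)$ and $\sigma=h-\bar\nu Dq$ we have
\begin{equation}\label{A1}
\|Dq\|_{L^2}\le\|Az\|_X,\qquad\|Dq\|_{L^2}^2\lesssim\|z\|_X\|Az\|_X,\qquad\|\sigma\|_{L^\infty}^2\lesssim\|\sigma\|_{L^2}\|Az\|_X .
\end{equation}
The first two bounds follow from the expressions of $A$ and of ${\rm Re}\,\mathfrak a$. On $\cE$, the third one follows from \eqref{Dstar} and from $\|\sigma\|_{L^\infty(\cE)}^2\le2\|\sigma\|_{L^2(\cE)}\|\sigma'\|_{L^2(\cE)}$. On $\cI$, we use in addition $|\sigma_\cI|\lesssim|\sigma(a^+)|+\min(\|\sigma\|_{L^2},\|Az\|_X)$, which is again a consequence of \eqref{Dstar}.

Let now $z(t)=\T_tz_0$ with $\|z_0\|_X\le1$. We may take $z_0$ real. For $t\le1$, \eqref{d1} holds by analyticity. The identity $\frac12\ddt\|z\|_X^2=-(\bar\nu Dq,Dq)$ gives $\int_0^\infty\|Dq\|_{L^2}^2\dd t\lesssim1$. Moreover, since $\dot h=-Dq$,
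\[
\|\dot q\|_{Q_0}^2=(\sigma,D\dot q)=\ddt\Big[(h,Dq)-\frac12(\bar\nu Dq,Dq)\Big]+\|Dq\|_{L^2}^2 .
\]
The function $\|Az(t)\|_X$ is nonincreasing, so the bracket is bounded for $t\ge1/2$ by \eqref{A1}. Therefore
\[
\Big(t-\frac12\Big)\|Az(t)\|_X^2\le\int_{1/2}^t\big(\|Dq\|_{L^2}^2+\|\dot q\|_{Q_0}^2\big)\dd s\lesssim1,
\]
which completes the proof of \eqref{d1}.

For $t\le1$, \eqref{d2} is clear. For $t\ge1$ we write $z(t)=(\sigma,q)+(\bar\nu Dq,0)$. From \eqref{d1}, \eqref{A1} and $\|q\|_{L^\infty}^2\lesssim\|q\|_{L^2}\|Dq\|_{L^2}$ we get
\[
\|\sigma\|_{L^\infty}+\|q\|_{L^\infty}\lesssim t^{-1/4},\qquad\|Dq\|_{L^2}\lesssim t^{-1/2}.
\]
This proves the second bound in \eqref{d2}. It also shows that $|\langle\T_tz_0,f\rangle|\lesssim t^{-1/4}\|f\|_\sharp$ for $f\in X_\sharp$. The first bound follows by duality and \eqref{sym}.

The equalities in \eqref{d3} follow from $C=B^*$, $\Sigma B=B$ and \eqref{sym}. For $t\ge1$, the inequalities follow from \eqref{d1} and \eqref{d2}, because $B=Ab$ with $b\in X_\sharp$. For $t\le1$ only the last one needs a proof. By \eqref{A1}, $\|\sigma\|_{L^2}\lesssim t^{-1/2}$, and then $\|\sigma\|_{L^\infty}\lesssim t^{-3/4}$. By \eqref{Dstar}, $|CAz(t)|=|\lambda(D^*\sigma)|\lesssim\|\sigma\|_{L^\infty}\lesssim t^{-3/4}$.
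\end{proof}

\begin{proof}[Proof of Lemma \ref{restr}]
Clearly $\|\T_sz\|_\flat\le\|z\|_\flat$. By \eqref{d1}, $\|\T_t(\T_sz-z)\|_X\lesssim s\,t^{-1/2}\|z\|_X$ for $t\ge1$. Hence $\|\T_sz-z\|_\flat\lesssim\|\T_sz-z\|_X+s\|z\|_X$, which proves the strong continuity on $X_\flat$.

Let $z_0\in\cX$ and $(h,q)=\T_tz_0$. On $\cE$ we have $\dot h=-q'$ and $\dot q=-h'+\mu q''$. So $v=q+\mu h'$ satisfies $\mu\dot v+v=q$ in $H^{-1}(\cE)$, that is,
\[
v(t)=e^{-t/\mu}v(0)+\frac1\mu\int_0^te^{-(t-s)/\mu}q(s)\dd s .
\]
Thus $v$ is continuous with values in $L^2(\cE)$. This proves \eqref{om} and shows that $\T$ is a $C^0$ semigroup on $\cX$. Its generator is the part of $A$ in $\cX$. From the definition of $A$ and \eqref{Dstar} we see that $\mathcal D(A)\cap\cX=\cZ$, that $A\cZ\subset\cX$, and that
\[
\|Az\|_\cX\lesssim\|z\|_\cZ\lesssim\|z\|_\cX+\|Az\|_X\qquad\qquad(z\in\cZ).
\]
So the domain of the generator is $\cZ$, and for $t\le1$,
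\begin{equation}\label{A2}
\|A\T_tz\|_\cX\lesssim\|z\|_\cX+\|A\T_tz\|_X\lesssim t^{-1}\|z\|_\cX .
\end{equation}
This gives the analyticity on $\cX$.

Since $3r/4<1$, \eqref{d3} and the first inequality in \eqref{A2} show that $B\in\cT$. Finally, let $z\in\cW$, $f\in X$ and $t\le1$. By \eqref{sym} and \eqref{A1}, the norm of $\T_t^*f$ in $S_0\times Q_1$ is $\lesssim t^{-1/2}\|f\|_X$. Hence
\[
|\langle A\T_tz,f\rangle|=|\mathfrak a(z,\T_t^*f)|\lesssim t^{-1/2}\|z\|_\cW\|f\|_X .
\]
Together with \eqref{A2}, this gives $\|z\|_\cT\lesssim\|z\|_\cW$.
\end{proof}

\subsection{Appendix B}

It remains to estimate the nonlinear terms.

\begin{proof}[Proof of Lemma \ref{nl}]
We have $\|h\|_{L^\infty}\lesssim\|z\|_\cX$. Choose $\eta_0$ so that, for $\|z\|_\cX\le3\eta_0$, the depth $d$ stays in small closed discs around $1$ and $\bar H$ on which $\nu$ and $1/d$ are holomorphic. Below, $\psi$ stands for various bounded holomorphic functions of $h$, which may differ on $\cE$ and on $\cI$. Then
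\[
R(z)=\big(0,\Pi_Q[\psi\,hq]\big),\qquad F(z)=(\Pi_Sf,0),\qquad f=\psi\,q^2+\psi\,hq' .
\]
H\"older's inequality gives \eqref{n1}, and also
\[
\|R(z)\|_X+\|F(z)\|_X\lesssim\|h\|_{L^\infty}\|q\|_{H^1}+\|q\|_{L^\infty}\|q\|_{L^2}.
\]
The Gagliardo--Nirenberg inequality on unit intervals, together with $|H|\lesssim[z]$, yields
\[
\|h\|_{L^\infty}\lesssim[z]^{1/2}\|z\|_\cX^{1/2},\qquad\|q\|_{L^\infty}\lesssim[z]^{1/2}\|q\|_{H^1}^{1/2}.
\]
As $\|q\|_{L^2}\lesssim\|z\|_\cX^{1/2}\|q\|_{H^1}^{1/2}$, we obtain \eqref{n2}.

The first component of $\cN(z)$ vanishes, so its norms in $\cX$ and in $X$ are equivalent. By \eqref{Dstar},
\[
\|AF(z)\|_\sharp\lesssim\|f\|_{L^2(\R)}+\|f'\|_{L^1(\cE)}+\|f'\|_{L^2(\cE)} .
\]
On $\cE$, the function $f'$ is a sum of terms of the form
\[
\psi\,qq',\qquad\psi\,q^2h',\qquad\psi\,h'q',\qquad\psi\,hq'' .
\]
Each of them has norm $\lesssim\|z\|_\cX\|z\|_\cZ$ in $L^1(\cE)\cap L^2(\cE)$. This follows from $\|q\|_{L^\infty}+\|q'\|_{L^\infty}\lesssim\|z\|_\cZ$ and, for the second term, from $\|q\|_{L^\infty}^2\lesssim\|z\|_\cX\|z\|_\cZ$. The time derivative of $\psi\,hq$ has the form $\psi\,\dot hq+\psi\,h\dot q$, and its norm in $L^1(\R)\cap L^2(\R)$ is $\lesssim\|z\|_\cX\|\dot z\|_\cX$. Consequently, uniformly in $\tau$,
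\[
\|\cN(z)\|_{L^r((0,\tau);\cX\cap X_\sharp)}\lesssim\|z\|_{\E(0,\tau)}^2\qquad\qquad(\|z\|_{\E(0,\tau)}\le3\eta_0).
\]
All the above terms are products of a continuous polynomial in $z\in\E(0,\tau)$ and of a factor $\psi(h)$. The map $h\mapsto\psi(h)$ is holomorphic in $L^\infty((0,\tau)\times\R)$, so $\cN$ is holomorphic. Cauchy's inequality on the ball with centre $z$ and radius $\|z\|_{\E(0,\tau)}\le\eta_0$ gives $\|\cN'(z)\|\lesssim\|z\|_{\E(0,\tau)}$, and \eqref{n3} follows.
\end{proof}

\end{document}
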